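# Global convergence of `GLISp-r`: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** `GLISp-r` is an optimization algorithm that uses only pairwise comparisons. Previtali, Mazzoleni, Ferramosca and Previdi state that it converges to a global minimum whenever its cycle of exploration-exploitation weights contains a zero. We show that this statement is false, so no proof of it at full strength exists. In every dimension $n\ge4$ it fails on a cube, even with the hyper-parameters of their experiments. We then give a short counting proof of a corrected theorem. For $n\le2$, the unmodified algorithm converges unless the fraction of improving queries tends to one. In any dimension, the full original statement holds once the exponent of the inverse distance weights is at least $n$ and no entry of the cycle is kept for more than a fixed number of iterations. Neither change can be omitted.

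## 1 Introduction

In *preference-based optimization*, the objective cannot be measured, and an algorithm learns about it by asking a decision-maker to compare two points. The method `GLISp` [2] fits a radial basis function surrogate to the answers and combines it with the *Inverse Distance Weighting (IDW)* exploration function of [1]. Its extension `GLISp-r` [8] normalizes the two terms and cycles their relative weight, keeping the current weight for as long as it produces improvements.

The main theorem of [8], Theorem 4 there, asserts that one purely exploratory entry in the cycle guarantees global convergence. The argument follows the classical route of showing that the samples are dense [10], by way of a criterion of Regis and Shoemaker [9]. We are not aware of an earlier correction to it.

The closest earlier work comes from potential theory. Minimizing the IDW function amounts to minimizing a Riesz potential, and sequences in which *every* point is chosen in this way are called greedy energy sequences. López García and Saff [7, Corollary 2.22] proved that they are dense in a compact subset of $\mathbb R^n$ when the exponent is at least $n$. Hardin, Reznikov, Saff and Volberg [4] bounded their covering radius for exponents above the dimension. Related sequences are used in experimental design [5].

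We borrow from [7] and [4, Section 5.3] the idea of summing the greedy inequalities and comparing the result with a lower bound on the energy. The dyadic count that supplies our lower bound is standard, as is the fact that superharmonic kernels push minimizers to the boundary [6]. The denseness results of [4, 7] do not cover `GLISp-r`, whose exploratory samples are interleaved with samples chosen by the surrogate.

In this work, we:

1. **Disprove the theorem of [8] as stated.** For $n\ge4$, exploration never samples the interior of the feasible set (Lemma 1 and Theorem 1).
2. **Prove a corrected theorem by one counting inequality** (Lemma 2 and Theorem 2). The proof uses no denseness criterion, no potential theory and no lemma of [8].
3. **Show that the correction is sharp** within a two-parameter family that contains `GLISp-r` (Corollary 1).

Section 2 states the problem, and Section 3 describes the algorithm and the claim made in [8]. Section 4 contains the counterexamples. Section 5 proves convergence, by an argument independent of Section 4. Section 6 concludes.

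## 2 Problem formulation

Let $\Omega\subset\mathbb R^n$ be nonempty and compact. The algorithm begins by rescaling the variables, so we take $\Omega\subseteq[-1,1]^n$. We write $\|\cdot\|$ for the Euclidean norm and $D=2\sqrt n$ for the diameter of the cube.

**Definition 1.** A preference relation $\succsim$ on $\Omega$, with strict part $\succ$ and indifference $\sim$, is *rational* if it is reflexive, transitive and complete. It is *continuous* if $\{y:y\succ x\}$ and $\{y:x\succ y\}$ are open in $\Omega$ for every $x$.

By Debreu's theorem [3], a relation is rational and continuous exactly when there is a continuous *scoring function* $f:\Omega\to\mathbb R$ such that $x\succsim y\iff f(x)\le f(y)$. As in [8], the problem is to minimize $f$ over $\Omega$.

The algorithm starts from $N_{init}\ge2$ distinct points of $\Omega$ and extends them to a sequence of samples $x_1,x_2,\ldots\in\Omega$. Each sample after the first is compared with the best earlier one, which it replaces if it is strictly preferred. We call such a query *improving*. The best of the first $N$ samples thus satisfies $f(x_{best}(N))=\min_{i\le N}f(x_i)$.

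**Definition 2.** A run *converges* if $f(x_{best}(N))\to\min_\Omega f$ as $N\to\infty$.

The *fill distance*
$$d_N=\max_{x\in\Omega}\min_{i\le N}\|x-x_i\|$$
is nonincreasing in $N$. If $d_N\to0$, then samples come arbitrarily close to a minimizer of $f$, and the run converges by continuity.

## 3 Handling exploration and exploitation

We describe the algorithm with two added parameters, an exponent $p>0$ and a cap $R\in\mathbb N\cup\{\infty\}$, and call it `GLISp-r`$(p,R)$. *The algorithm of [8] is `GLISp-r`$(2,\infty)$.*

### 3.1 Surrogate model

Given a continuous radial function $\varphi$ and a shape parameter $\epsilon>0$, which may be recalibrated during the run, the surrogate is
$$\hat f_N(x)=\sum_{i=1}^N\beta_i\,\varphi(\epsilon\|x-x_i\|).$$
Write the pairs compared so far as $(u_h,u_h')$, with $u_h\succsim u_h'$. The coefficients solve
$$
\begin{aligned}
\min_{\beta,\ \xi\ge0}\quad&\frac\lambda2\|\beta\|^2+\sum_h r_h\xi_h\\
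\text{s.t.}\quad&\hat f_N(u_h)-\hat f_N(u_h')\le-\sigma+\xi_h&&\text{if }u_h\succ u_h',\\
&|\hat f_N(u_h)-\hat f_N(u_h')|\le\sigma+\xi_h&&\text{if }u_h\sim u_h',
\end{aligned}\tag{1}
$$
where $\lambda\ge0$, $\sigma>0$ and $r_h>0$.

### 3.2 Exploration function

Define
$$W_N(x)=\sum_{i=1}^N\|x-x_i\|^{-p},\qquad z_N(x)=-\frac2\pi\arctan\frac1{W_N(x)},$$
with $W_N=+\infty$ and $z_N=0$ at the samples. Since $z_N$ is a strictly increasing function of $W_N$, the two have the same minimizers. If a point is sampled twice, it makes no difference below whether it is counted again in $W_N$.

### 3.3 Next candidate sample search

The sample $x_{N+1}$ is a global minimizer over $\Omega$ of the acquisition function
$$a_N=\delta\,\bar f_N+(1-\delta)\,\bar z_N.\tag{2}$$
Here $\bar f_N$ and $\bar z_N$ are the min-max normalizations of $\hat f_N$ and $z_N$ over a finite set that contains the samples. For a function that vanishes on this set, the divisor is taken to be $1$. We need only one consequence of this rule: normalization is an increasing affine map for any function that vanishes at all samples or is nonconstant on them. In particular, this holds for $z_N$.

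The weight $\delta$ is read from a cyclic list $\Delta_{cycle}$ of $N_{cycle}$ numbers in $[0,1]$, starting at the first. At the end of an iteration, the algorithm *advances* to the next entry if the query was not improving, or if $R$ iterations have been completed since the last advance (or the start).

An iteration with $\delta=0$ is an *exploration step*. If it produces $x_j$, then
$$W_{j-1}(x_j)=\min_\Omega W_{j-1}.\tag{3}$$

A *run* is any infinite sequence generated by these rules. As in [8], no particular solution is prescribed when (1) or (2) has several. The statement under study is the following.

**Claim C** ([8, Theorem 4], stated there for $p=2$, $R=\infty$ and all $n$). *Suppose that $\Omega\subset\mathbb R^n$ is compact, $\succsim$ is rational and continuous, and $0\in\Delta_{cycle}$. Then every run converges, whatever the other hyper-parameters.*

## 4 Shortcomings of `GLISp-r`

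### 4.1 Exploration is confined to the boundary

Direct differentiation gives
$$\nabla_x^2\,\|x-y\|^{-2}=2(4-n)\,\|x-y\|^{-4},\qquad x\ne y,\tag{4}$$
where $\nabla^2$ is the Laplacian in $\mathbb R^n$.

**Lemma 1.** *If $p=2$ and $n\ge4$, no exploration step selects an interior point of $\Omega$.*

*Proof.* An interior minimizer of $W_N$ would be a local minimizer in the connected open set $G=\mathbb R^n\setminus\{x_1,\dots,x_N\}$. For $n\ge5$ this is impossible, because $\nabla^2W_N<0$ on $G$ by (4).

For $n=4$, the function $W_N$ is harmonic on $G$. A harmonic function with a local minimum is constant near that point, hence constant on $G$ by analyticity. But $W_N$ is unbounded. ∎

**Theorem 1 (Failure of Claim C).** *Let $n\ge4$, $p=2$ and $\Omega=[-1,1]^n$, with $R$ arbitrary. Take an open ball in $\Omega$, with center $x^*$ and radius $\rho>0$, that contains no initial sample. Consider either setting:*

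- *(a) $\Delta_{cycle}=\langle0\rangle$ and $f(x)=\|x-x^*\|^2$;*
- *(b) $\lambda>0$, all entries of $\Delta_{cycle}$ are less than $1$, and $f(x)=\min\{\|x-x^*\|^2,\rho^2\}$.*

*Then $\min_\Omega f=0$, but every run has $f(x_{best}(N))\ge\rho^2$ for all $N$.*

*Proof.* It suffices to show that no sample enters the ball. In (a), this follows from Lemma 1.

In (b), suppose that the first $N\ge N_{init}$ samples lie outside the ball. All comparisons so far are then ties. Hence $(\beta,\xi)=(0,0)$ is feasible in (1) with cost zero, and it is the only solution because $\lambda>0$. So $\hat f_N\equiv0$. Since $\delta<1$, the minimizers of $a_N$ are those of $W_N$. By Lemma 1, $x_{N+1}$ lies on the boundary of the cube, hence outside the ball. Induction completes the proof. ∎

**Remark 1.** Setting (b) includes the values $\Delta_{cycle}=\langle0.95,0.7,0.35,0\rangle$ and $\lambda=10^{-6}$ used in [8]. Setting (a) is consistent with the observation there that pure exploration makes no progress in the data profiles for $n=5$.

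Random initialization does not rescue the claim. Fix $x^*=0$ and draw a Latin hypercube design, so that each initial sample is uniform on the cube. In (a), convergence fails with probability one. In (b), with $\rho<1$ fixed beforehand, it fails with probability at least $1-N_{init}\rho^n$.

### 4.2 Improvements can postpone exploration forever

**Proposition 1.** *If $R=\infty$, Claim C fails for every $n\ge1$ and every $p>0$.*

*Proof.* Take $\Omega=[-1,1]^n$ and let $f(x)$ be minus the first coordinate of $x$. Let $\Delta_{cycle}=\langle1,0\rangle$, $\lambda=0$, $\varphi(r)=e^{-r^2}$ and $\epsilon=1$, with no recalibration. Start from any two interior points with different scores, labeled so that $x_2\succ x_1$.

Put $\ell=\|x_2-x_1\|$ and $v=(x_2-x_1)/\ell$. Choose $t_1=0<t_2=\ell<t_3<\cdots$ with a limit $t_\infty$ such that $x_1+t_\infty v$ is interior. We show that $x_i=x_1+t_iv$ is a run. All its queries are improving, so $\delta$ stays equal to $1$.

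Given the first $N\ge2$ samples, set $t=t_{N+1}$ and
$$\psi(s)=\Big(1-\frac\ell s\Big)e^{2\ell s-\ell^2}\quad(s>0),\qquad g(s)=\psi(t)e^{-s^2}-e^{-(s-\ell)^2}\quad(s\in\mathbb R).$$
For $s>0$ we have $g'(s)=2se^{-s^2}(\psi(s)-\psi(t))$. The function $\psi$ is nonpositive on $(0,\ell]$ and increases strictly from $0$ on $[\ell,\infty)$. Thus $g$ decreases strictly on $[0,t]$ and then increases strictly to $0$. Also $g(-s)>g(s)$ for $s>0$. Hence $t$ is the unique minimizer of $g$, and $g(t)<0$.

For $C>0$, the coefficients $\beta=C(\psi(t),-1,0,\dots,0)$ give
$$\hat f_N(x_1+sv+w)=C\,g(s)\,e^{-\|w\|^2},\qquad w\perp v.$$
The comparisons so far are $x_{i+1}\succ x_i$ for $i<N$, and $g(t_{i+1})<g(t_i)$. For large $C$, this $\beta$ therefore satisfies (1) with $\xi=0$, and it is optimal because $\lambda=0$. The unique minimizer of $a_N$ is then $x_1+t_{N+1}v$, as required.

Along this run, $f(x_{best}(N))\to f(x_1+t_\infty v)>-1=\min_\Omega f$. ∎

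### 4.3 Other samples can shield the minimizer

**Proposition 2.** *If $p<n$, Claim C fails for every $R$, even for runs with no improving query.*

*Proof.* Take $\Omega=[-1,1]^n$, $\Delta_{cycle}=\langle1,0\rangle$, $\lambda>0$ and nonzero initial samples. Since $p<n$, the constant $C=2^{-n}\int_{\|u\|\le D}\|u\|^{-p}\,du$ is finite. Averaging $W_N$ over the cube gives $\min_\Omega W_N\le CN$.

Choose $\rho\in(0,1/2)$ so small that the ball $B=\{\|x\|<\rho\}$ contains no initial sample and $(3\rho)^{-p}>C(N_{init}+1)$. Let $f(x)=\min\{\|x\|^2,\rho^2\}$.

While all samples avoid $B$, every comparison is a tie, $\hat f_N\equiv0$, and $\delta$ alternates between $1$ and $0$. When $\delta=1$, every point minimizes $a_N$, and we select a new point with $\rho\le\|x\|\le2\rho$. Just before the $t$-th exploration step there are $t$ such points, and $N=N_{init}+2t-1\le(N_{init}+1)t$. For $x\in B$, therefore,
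$$W_N(x)\ge t(3\rho)^{-p}>CN\ge\min_\Omega W_N.$$
So this step also avoids $B$. By induction no sample enters $B$, and the run does not converge. ∎

**Remark 2.** These examples locate two gaps in the proof in [8]. First, the criterion of [9] requires a single $\alpha>0$ such that $\min_{i<j}\|x_j-x_i\|\ge\alpha d_{j-1}$ for infinitely many $j$. The proof shows only that each exploration sample is new, which gives an $\alpha$ depending on $j$. Second, it asserts that a run which always improves is dense, contrary to Proposition 1.

## 5 Algorithm `GLISp-r`$(p,R)$ and convergence

### 5.1 Global convergence

Let $m_N$ be the number of samples among $x_1,\dots,x_N$ that come from exploration steps. If some point stays far from all samples, the minimum of $W_N$ grows at most linearly in $N$. For $p\ge n$, a cube cannot hold a positive fraction of $N$ points with such small potentials. The next lemma makes this precise.

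**Lemma 2.** *Let $p\ge n$. If $d_N>0$, then for every integer $L\ge1$,*
$$L\,m_N\le2^{nL}+4N\,(D/d_N)^p.\tag{5}$$
*Consequently, $\limsup_N m_N/N>0$ implies $d_N\to0$.*

*Proof.* Let $E$ be the set of exploration indices up to $N$, and put $m=|E|=m_N$. We may assume $m\ge1$. Choose $y\in\Omega$ at distance at least $d_N$ from each of $x_1,\dots,x_N$. By (3),
$$W_{j-1}(x_j)\le W_{j-1}(y)\le N d_N^{-p},\qquad j\in E.\tag{6}$$
In particular, the points $x_j$ with $j\in E$ are distinct.

Let $P_k$ be the number of ordered pairs $i\ne j$ in $E$ with $\|x_i-x_j\|\le D2^{-k}$. Partition the cube into $2^{nk}$ cells of diameter $D2^{-k}$. If they contain $c_1,c_2,\dots$ of the $m$ points, the Cauchy–Schwarz inequality gives
$$P_k\ge\sum_q c_q^2-m\ge2^{-nk}m^2-m.$$

A pair at distance $r\le D$ is counted in $P_k$ only when $2^k\le D/r$. Summing a geometric series, it contributes at most $2(D/r)^n\le2(D/r)^p$ to $\sum_k2^{nk}P_k$. Therefore
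$$Lm^2-2^{nL}m\;\le\;\sum_{k=0}^{L-1}2^{nk}P_k\;\le\;4D^p\sum_{j\in E}\ \sum_{i\in E,\ i<j}\|x_j-x_i\|^{-p}\;\le\;4mN\,(D/d_N)^p,$$
where the last step is (6). Dividing by $m$ gives (5).

If $d_N\ge\rho>0$ for all $N$, then (5) yields $\limsup_N m_N/N\le4(D/\rho)^p/L$ for every $L$. Hence $m_N/N\to0$, which proves the last assertion. ∎

**Theorem 2 (Convergence of `GLISp-r`$(p,R)$).** *Suppose that $\Omega\subset\mathbb R^n$ is compact, $\succsim$ is rational and continuous, $0\in\Delta_{cycle}$ and $p\ge n$. Whatever the initial samples and the other hyper-parameters, a run is dense in $\Omega$ and converges if either:*

- *(i) $R<\infty$; or*
- *(ii) the fraction of its queries that are improving does not tend to $1$.*

*In particular, (ii) suffices for the unmodified algorithm of [8] when $n\le2$.*

*Proof.* Let $A_N$ be the number of advances in the first $N-N_{init}$ iterations. Among any $N_{cycle}$ consecutive advances, one leaves a zero entry and so ends an exploration step. Thus $m_N\ge\lfloor A_N/N_{cycle}\rfloor$.

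Under (i), $A_N\ge\lfloor(N-N_{init})/R\rfloor$. Under (ii), $\limsup A_N/N>0$, because every non-improving iteration causes an advance. In both cases $\limsup m_N/N>0$, and Lemma 2 gives $d_N\to0$. ∎

**Remark 3.** If $p>n$, one pair of points can replace the count in Lemma 2. Suppose $m_N\ge2$ and $d_N>0$, and choose $k$ with $2^{nk}<m_N\le2^{n(k+1)}$. Two exploration samples share a cell, so their distance $r$ is at most $2Dm_N^{-1/n}$. By (6), $r^{-p}\le Nd_N^{-p}$. Hence
$$d_N\le2D\,N^{1/p}\,m_N^{-1/n},$$
which is $O(N^{1/p-1/n})$ when $R<\infty$.

### 5.2 Sharpness

**Corollary 1.** *Claim C holds for `GLISp-r`$(p,R)$ in dimension $n$ if and only if $p\ge n$ and $R<\infty$.*

*Proof.* Sufficiency is Theorem 2(i). Necessity follows from Propositions 1 and 2. ∎

For pure exploration, which is one of the settings tested in [8], the unmodified algorithm converges in one further dimension.

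**Proposition 3.** *For $p=2$ and $\Delta_{cycle}=\langle0\rangle$, Claim C holds if and only if $n\le3$.*

For $n\le2$ this follows from Lemma 2, since $m_N=N-N_{init}$. For $n\ge4$ it follows from Theorem 1(a). The case $n=3$ is proved in Appendix A.

## 6 Conclusions

The convergence theorem of [8] does not hold as stated. Its conclusion is restored, with no further assumption on the feasible set, the preferences or the surrogate, by using the exponent $p=\max\{2,n\}$ and any finite cap $R$. The proof consists of inequality (5) and a count of the advances through the cycle.

Theorem 1 applies however the subproblems' optimal solutions are selected. Propositions 1 and 2 rely on the freedom, left open in [8], to choose among those solutions. We have not determined whether the unmodified algorithm can fail for $n\le3$ with the particular values in Remark 1. For $n\le2$, Theorem 2 shows that the fraction of improving queries in such a run would have to tend to one.

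## References

[1] A. Bemporad. Global optimization via inverse distance weighting and radial basis functions. *Computational Optimization and Applications*, 2020. arXiv:1906.06498.

[2] A. Bemporad and D. Piga. Global optimization based on active preference learning with radial basis functions. *Machine Learning*, 2021. arXiv:1909.13049.

[3] G. Debreu. Continuity properties of Paretian utility. *International Economic Review*, 5:285–293, 1964.

[4] D. P. Hardin, A. Reznikov, E. B. Saff and A. Volberg. Local properties of Riesz minimal energy configurations and equilibrium measures. arXiv:1707.03926.

[5] V. R. Joseph, T. Dasgupta, R. Tuo and C. F. J. Wu. Sequential exploration of complex surfaces using minimum energy designs. *Technometrics*, 57:64–74, 2015.

[6] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[7] A. López García and E. B. Saff. Asymptotics of greedy energy points. *Mathematics of Computation*, 2010. arXiv:0901.3840.

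[8] D. Previtali, M. Mazzoleni, A. Ferramosca and F. Previdi. GLISp-r: a preference-based optimization algorithm with convergence guarantees. arXiv:2202.01125.

[9] R. G. Regis and C. A. Shoemaker. Constrained global optimization of expensive black box functions using radial basis functions. *Journal of Global Optimization*, 31:153–171, 2005.

[10] A. Törn and A. Žilinskas. *Global Optimization*. Springer, 1989.

Statement numbers in [4, 7, 8] refer to the arXiv versions.

## A Additional proofs

**Proof of Proposition 3 for $n=3$.** The argument is close to [7, Theorem 2.1], which extends a result of Siciak. Steps 2 and 4 reproduce the classical continuity and maximum principles [6].

Suppose that some $y\in\Omega$ is at distance at least $\rho>0$ from all samples. Then $\gamma_N=\min_\Omega W_N\le N/\rho^2$, and the samples are distinct. Put $c=\limsup\gamma_N/N<\infty$, and let $\mu_N$ be the uniform probability measure on the first $N$ samples.

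Pass to a subsequence along which $\gamma_N/N\to c$ and $\mu_N$ converges weakly to a probability measure $\mu$ on $\Omega$. Write $U^\nu(x)=\int\|x-u\|^{-2}\,d\nu(u)$, so that $U^{\mu_N}=W_N/N$. We have $y\notin\operatorname{supp}\mu$ and
$$U^\mu(y)=\lim W_N(y)/N\ge c.\tag{7}$$

*Step 1: $\int U^\mu\,d\mu\le c$.* For $T>0$,
$$\iint\min\{T,\|x-u\|^{-2}\}\,d\mu_N\,d\mu_N\le\frac TN+\frac2{N^2}\sum_{j=1}^{N-1}W_j(x_{j+1}).$$
Since $W_j(x_{j+1})=\gamma_j$ for $j\ge N_{init}$, the right side has upper limit at most $c$. Let $N\to\infty$ along the subsequence, and then let $T\to\infty$.

*Step 2: for every $\eta>0$, every Borel set $A\subseteq\Omega$ contains a compact set $F$ such that $\mu(A\setminus F)<\eta$ and $U^{\mu|_F}$ is continuous on $\mathbb R^3$.* By Step 1, $U^\mu$ is finite $\mu$-almost everywhere. Hence
$$\tau_k(x)=\int_{\|x-u\|\le1/k}\|x-u\|^{-2}\,d\mu(u)\to0\qquad\mu\text{-almost everywhere}.$$
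Egorov's theorem and inner regularity give a compact $F\subseteq A$ with $\mu(A\setminus F)<\eta$ on which this convergence is uniform. We may assume that $F$ is nonempty.

For $x\in\mathbb R^3$, let $x'$ be a nearest point of $F$. Then $\|x'-u\|\le2\|x-u\|$ for all $u\in F$, and so
$$0\le U^{\mu|_F}(x)-\int_F\min\{4k^2,\|x-u\|^{-2}\}\,d\mu(u)\le4\tau_k(x').$$
Thus $U^{\mu|_F}$ is a uniform limit of continuous functions.

*Step 3: $U^\mu=c$ $\mu$-almost everywhere.* If $\{x\in\Omega:U^\mu(x)<c\}$ has positive measure, choose $F$ inside it as in Step 2, with $\mu(F)>0$. Then
$$\frac{\gamma_N}N\,\mu(F)\le\int_FU^{\mu_N}\,d\mu=\int U^{\mu|_F}\,d\mu_N\longrightarrow\int U^{\mu|_F}\,d\mu=\int_FU^\mu\,d\mu<c\,\mu(F).$$
This contradicts $\gamma_N/N\to c$. So $U^\mu\ge c$ almost everywhere, and Step 1 forces equality.

*Step 4: $U^\mu\le c$ outside $\operatorname{supp}\mu$.* For $\eta\in(0,1)$, choose $F\subseteq\{x\in\Omega:U^\mu(x)=c\}$ as in Step 2, with $\mu(F)>1-\eta$. The positive continuous function $U^{\mu|_F}$ vanishes at infinity, so it attains its maximum. By (4), its Laplacian is positive outside $F$. The maximum is therefore attained on $F$ and is at most $c$. For $x\notin\operatorname{supp}\mu$, it follows that
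$$U^\mu(x)\le c+\eta\operatorname{dist}(x,\operatorname{supp}\mu)^{-2}.$$
Let $\eta\to0$.

By (7) and Step 4, $y$ is a local maximizer of $U^\mu$. But $\nabla^2U^\mu(y)>0$ by (4), a contradiction. Hence the samples are dense in $\Omega$, and the run converges. ∎
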